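# A sign-of-the-score proof of Bousquet's limit theorem for monotonous computer codes, with a corrected variance bound

Claude

*Autonomous unpublished manuscript*

**Abstract** This article concerns the maximum-likelihood estimator of a failure probability that Bousquet built from nested uniform samplings of a monotonous computer code. Three results are given. First, consistency and asymptotic normality are proved in half a page, from the sign of the score at one deterministic point. This assumes finite Fisher information, a law of large numbers for the conditional information, and asymptotically symmetric bounds. Second, a longer argument removes these assumptions when the failure surface has a $C^1$ piece whose normal is not a coordinate direction. Third, the variance inequality in the original theorem is shown to be false as printed. It holds once the index $n-1$ is replaced by $\lfloor 3n/4\rfloor$.

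**Keywords** Exceedance probability · Monotonous code · Maximum likelihood · Martingale central limit theorem

## 1 Introduction

Reliability studies often require the probability $p$ that an expensive computer code returns an unacceptable output. A Monte Carlo estimator based on $n$ runs has variance $V_n^{MC}=p(1-p)/n$, which is too large relative to $p^2$ when failure is rare. If the code is monotonous, each run determines the outcome on a whole box of inputs. De Rocquigny (2009) used this to enclose $p$ between two certain bounds.

Bousquet (2010) proposed drawing each new input uniformly among those whose outcome is still unknown, and estimating $p$ by maximum likelihood. His Theorem 1 bounds the inverse Fisher information and asserts that the estimator is consistent and asymptotically normal. The proof combines a central limit theorem for the score, a consistency criterion of Crowder (1975), an expansion with three remainder sums, and a theorem of Crowder (1983). The journal version (Bousquet 2012), of which only the statements are used here, changes the variance bound and the hypotheses. Bousquet, Klein and Moutoussamy (2018) later studied the convergence of the bounds themselves. We know of no other proof of the limit theorem.

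The purpose of this article is to give a simpler proof, which rests on two observations. The score is decreasing, so the estimator lies below a given point exactly when the score is nonpositive there. This device goes back at least to Huber (1964); see also Hjort and Pollard (1993). Moreover, a trial moves only one of the two bounds, so their asymptotic symmetry yields the Lindeberg condition at once. No second derivative, expansion or preliminary consistency proof is needed.

One part of the 2010 theorem cannot be proved, because its variance inequality is false. We correct it and give a counterexample. The original proof also uses this inequality to obtain a law of large numbers. We derive that law from the smoothness hypothesis instead, understood as excluding the flat faces of a staircase.

Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses their scope. The proofs are gathered in the Appendix and use no result from Bousquet's papers.

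## 2 The setting of Monotonous Reliability Methods

### 2.1 Assumptions, definitions and notation

After the usual transformation, the input is uniform on $\mathbb U=[0,1]^d$. Write $|\cdot|$ for volume and $\preceq$ for the coordinatewise order.

**Assumption 1.** The code $G:\mathbb U\to\mathbb R$ is nondecreasing for $\preceq$, and the failure set $F=\{G\le0\}$ has volume $p\in(0,1)$.

Points outside $F$ are *safe*. The boundary between failure and safe points is the *failure surface*.

**Definition 1.** A point $y\in F$ *dominates* every $x\preceq y$, and a safe point $y$ dominates every $x\succeq y$.

### 2.2 Nested uniform sampling

The algorithm starts from a finite deterministic design that dominates a positive volume of $F$. Let $\mathbb U_n$ be the set left non-dominated after $n$ further trials. Given the past $\mathcal F_{n-1}$, the $n$-th trial $v_n$ is uniform on $\mathbb U_{n-1}$. Put $\xi_n=\mathbb 1\{v_n\in F\}$ and
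$$a_n=|\mathbb U_n\cap F|,\qquad b_n=|\mathbb U_n\setminus F|,\qquad \mu_n=\min(a_{n-1},b_{n-1}).$$
These three sequences are nonincreasing. The computable bounds on $p$ are $p_n^-=p-a_n$ and $p_n^+=p+b_n$. Their relative width is $\rho_n=(a_n+b_n)/p_n^-$, and $\rho_n^{\rm med}$ denotes a median of $\rho_n$.

## 3 Asymptotics of the maximum-likelihood estimator of $p$

### 3.1 The estimator and the original statement

Given $\mathcal F_{k-1}$, the event $\xi_k=1$ has probability $a_{k-1}/(a_{k-1}+b_{k-1})$. Up to an additive term free of $x$, the log-likelihood is therefore
$$\ell_n(x)=\sum_{k=1}^n\big[\xi_k\log(x-p_{k-1}^-)+(1-\xi_k)\log(p_{k-1}^+-x)\big].$$
It is strictly concave. The estimator $\hat p_n$ is its maximizer on $[p_{n-1}^-,p_{n-1}^+]$, and is the root of $\ell_n'$ whenever an interior root exists.

Let $D_k=b_{k-1}$ if $\xi_k=1$, and $D_k=-a_{k-1}$ otherwise. Inside the interval,
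$$\ell_n'(p+h)=\sum_{k=1}^n\omega_k(p+h)\,(D_k-h),\qquad \omega_k(p+h)=\frac1{(a_{k-1}+h)(b_{k-1}-h)}.\tag{1}$$
With $\omega_k=\omega_k(p)$, the two-point conditional law of $D_k$ gives
$$E[D_k\mid\mathcal F_{k-1}]=0,\qquad E[D_k^2\mid\mathcal F_{k-1}]=1/\omega_k,\qquad |\omega_kD_k|\le1/\mu_k.\tag{2}$$
The conditional information is $\hat J_n=\sum_{k\le n}\omega_k$, and the Fisher information is $J_n=E\hat J_n$. Since $a_kb_k\le p(1-p)$, one has $J_n\ge1/V_n^{MC}\ge4n$. The conclusion sought is
$$\hat p_n\xrightarrow{P}p\qquad\text{and}\qquad\sqrt{J_n}\,(\hat p_n-p)\xrightarrow{\mathcal L}\mathcal N(0,1).\tag{3}$$

Theorem 1 of Bousquet (2010) asserts (3) under three conditions.

**(i)** The failure surface is a $C^1$ hypersurface near some interior point of $\mathbb U$ at which its normal is not a coordinate direction.

**(ii)** $\hat J_n-J_n=o\big(n^{1-\delta}(\rho_n^{\rm med})^{-2}\big)$ for some $\delta\in[0,1)$, where $\delta=0$ is allowed only if $\rho_n^{\rm med}\to0$.

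**(iii)** $b_n/a_n\to1$ in probability.

The original wording of (i) asks only for a smooth portion of the surface, and the accompanying text explains that this is meant to exclude staircases. The clause about the normal makes that meaning explicit. Under (i), the theorem also asserts
$$J_n^{-1}\le V_n^{MC}\,\frac{2p}{1-p}\,\big(\rho_{n-1}^{\rm med}\big)^2.\tag{4}$$

### 3.2 Limit theorems

The first lemma says that (3) holds when the conditional information is close to its mean and both bounds lie many standard errors from $p$.

**Lemma 1.** *Suppose that $J_n<\infty$ for all $n$, and that*
$$\hat J_n/J_n\xrightarrow{P}1,\qquad \hat J_n\,\mu_n^2\xrightarrow{P}\infty.\tag{5}$$
*Then (3) holds.*

**Theorem 1.** *Suppose that $J_n<\infty$ for all $n$. Then, for $0\le j<n$,*
$$J_n^{-1}\le\frac{(p\,\rho_j^{\rm med})^2}{2(n-j)},\qquad\text{and in particular}\qquad J_n^{-1}\le V_n^{MC}\,\frac{2p}{1-p}\,\big(\rho^{\rm med}_{\lfloor3n/4\rfloor}\big)^2.\tag{6}$$
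*If moreover $\hat J_n/J_n\to1$ in probability and (iii) holds, then (3) holds.*

Theorem 1 contains the journal form of the limit theorem (Bousquet 2012, Theorem 3.1). That statement assumes (iii), a further condition on $\hat p_n$ itself, and $\hat J_n-J_n=o_P(n)$. The last assumption presupposes $J_n<\infty$, and it implies $\hat J_n/J_n\to1$ because $J_n\ge4n$. The case $j=0$ of (6) also improves Proposition 3.3 of that paper by a factor 2.

In the 2010 proof, the limit $\hat J_n/J_n\to1$ is deduced from (ii) by means of (4). Since (4) is false, this step must be replaced. The replacement uses neither (ii) nor (iii).

**Theorem 2.** *Under (i) alone, $J_n$ is finite for all $n$ and (5) holds. Hence (3) holds, in particular under (i)–(iii).*

### 3.3 The printed variance inequality

The original derivation of (4) bounds each $\rho_{k-1}^{-2}$, $k\le n$, from below by $\rho_{n-1}^{-2}$. Monotonicity gives the opposite inequality. Now (4) reads $J_n(\rho_{n-1}^{\rm med})^2/n\ge1/(2p^2)$, so the next result shows that no numerical constant in place of 2 would repair it.

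**Proposition 1.** *Let $d=2$ and $G(x)=x_1+\varepsilon x_2-1/3$ with $0<\varepsilon<1/20$. Start from the design $\{(\frac12,\frac12),(\frac14,\frac14)\}$. Then (i) holds, and*
$$\inf_{\varepsilon,\,n}\ J_n\,(\rho_{n-1}^{\rm med})^2/n=0.$$

## 4 Discussion

### 4.1 What has been simplified

Lemma 1 and Theorem 1 replace everything that the original proof does once the law of large numbers is available. Their only outside ingredient is the martingale central limit theorem, which that proof also uses. Consistency becomes a consequence of normality.

Theorem 2 takes longer and also needs Burkholder's inequality. It repairs the invalid step, and it removes the two hypotheses that concern the random trajectory rather than the code.

### 4.2 Surfaces not covered by (i)

For a surface violating (i), such as a staircase, normality is obtained here only under the hypotheses of Lemma 1 or Theorem 1. We do not claim that (ii) can replace $\hat J_n/J_n\to1$ in that case.

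## A Classical results used

*Martingale central limit theorem* (Hall and Heyde 1980, Corollary 3.1). For each $n$, let $(Y_{nk})_{k\le n}$ be square-integrable martingale differences for a fixed filtration $(\mathcal F_k)$. Suppose that, in probability and for every $\varepsilon>0$,
$$\sum_kE[Y_{nk}^2\mid\mathcal F_{k-1}]\to1,\qquad\sum_kE\big[Y_{nk}^2\mathbb 1\{|Y_{nk}|>\varepsilon\}\mid\mathcal F_{k-1}\big]\to0.$$
Then $\sum_kY_{nk}$ converges in law to $\mathcal N(0,1)$.

*Burkholder's inequality* (ibid., Theorem 2.11), used only for Theorem 2. Let $M$ be a martingale with $M_0=0$, increments bounded by a constant $\lambda$, and sum of conditional variances $\langle M\rangle_t$. For $q\ge2$,
$$\|M_t\|_q\le C_q\big(\|\langle M\rangle_t^{1/2}\|_q+\lambda\big).\tag{7}$$

*Pareto records* (Fill and Naiman 2019, Theorems 4.1(b) and 4.2(a), after Bai et al. 2005), used only for Proposition 1. Among $t$ independent uniform points of a planar rectangle, the number that are not $\preceq$ an earlier point is almost surely asymptotic to $\frac12\log^2t$.

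## B Proofs of Lemma 1 and Theorem 1

**Proof (Lemma 1).** Fix $z\in\mathbb R$ and put $h=z/\sqrt{J_n}$. For $k\le n$, let $w_k=\omega_k(p+h)$ if $\mu_k>2|h|$, and $w_k=0$ otherwise. These weights are predictable, and $0\le w_k\le4\omega_k$. By (5), $h/\mu_n\to0$ in probability. Since $\mu_k\ge\mu_n$, formula (1) gives
$$\max_{k\le n}|w_k/\omega_k-1|\xrightarrow{P}0.$$

By (2), the variables $Y_{nk}=w_kD_k/\sqrt{J_n}$ are square-integrable martingale differences. Their conditional variances add up to $J_n^{-1}\sum_kw_k^2/\omega_k$, which tends to 1 in probability. They obey the predictable bound $|Y_{nk}|\le4/(\mu_k\sqrt{J_n})$. The Lindeberg sum thus vanishes on $\{\mu_n\sqrt{J_n}\ge4/\varepsilon\}$, whose probability tends to 1. Hence $\sum_kY_{nk}\to\mathcal N(0,1)$ in law.

On $\{\mu_n>2|h|\}$, whose probability also tends to 1, concavity and (1) give
$$\sqrt{J_n}(\hat p_n-p)\le z\iff\ell_n'(p+h)\le0\iff\sum_kY_{nk}\le z\,\frac{\sum_kw_k}{J_n}.$$
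The last fraction tends to 1 in probability, so Slutsky's lemma proves normality. Consistency follows from $J_n\ge4n$. ∎

**Proof (Theorem 1).** One has $\omega_{j+1}\ge4/(a_j+b_j)^2\ge4/(p\rho_j)^2$, and $\rho_j\le\rho_j^{\rm med}$ with probability at least $1/2$. As $\omega_k$ is nondecreasing,
$$J_n\ge(n-j)\,E\omega_{j+1}\ge\frac{2(n-j)}{(p\,\rho_j^{\rm med})^2}.$$
This gives (6), since $n-\lfloor3n/4\rfloor\ge n/4$.

Let $\sigma_n=b_n/a_n$. A trial changes only one of the two volumes, so $\omega_n/\omega_{n+1}$ equals $\sigma_n/\sigma_{n-1}$ or its inverse. By (iii), it tends to 1 in probability, as does $\omega_n\mu_n^2=\min(\sigma_{n-1},1/\sigma_{n-1})$. For every fixed $m$, therefore,
$$\hat J_n\mu_n^2\ \ge\ \omega_n\mu_n^2\sum_{j=0}^{m-1}\frac{\omega_{n-j}}{\omega_n}\ \xrightarrow{P}\ m.$$
So (5) holds and Lemma 1 applies. ∎

## C Proof of Theorem 2

We pass to independent draws and work in a thin layer along the failure surface. Both steps are familiar for Pareto records (Bai et al. 2005, Fill and Naiman 2019). The layer is an analogue of the wet part of a convex body (Bárány and Larman 1988), and its use for concentration follows the pattern of Vu (2005).

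Fix $\eta=1/(10d)$. Positive constants $c,C$ may depend on $G$ and on the initial design. Every estimate for $F$ also holds for the safe set, by the reflection $x\mapsto\mathbf 1-x$. For $x\in F$ and $r>0$, put
$$s(x)=|\{y\in F:y\succeq x\}|,\qquad R(r)=\{x\in F:s(x)\le r\}.$$

**Lemma 2.**

*(a) $|R(r)|\le d\,r^{1/d}$.*

*(b) A single point dominates a volume at most $\eta^{-d}r^{1-\eta}$ of $R(r)$. It dominates no point of $R(r)$ unless it lies in $R(r)$.*

*(c) Under (i), $|R(r)|\ge c\sqrt r$ for small $r$.*

**Proof (Lemma 2).** (a) Let $u>r^{1/d}$. The set $(F\cap[u,1]^d)-u\mathbf 1$ lies in $F$ and has volume at least $|F|-du$. It misses $R(r)$, because $s\ge u^d$ on it.

(b) If $y\in F$ dominates $x\in R(r)$, then $s(y)\le r$ and $\prod_i(y_i-x_i)\le r$. Such $x$ fill a volume at most $\int_{[0,1]^d}\big(r/(u_1\cdots u_d)\big)^{1-\eta}du=\eta^{-d}r^{1-\eta}$.

(c) After relabelling coordinates, the surface is locally a graph $x_1=\varphi(x_2,\dots,x_d)$ with $\partial_2\varphi\le-\kappa<0$, and $F$ lies below it. Take $x$ in a smaller neighbourhood, with $u=\varphi(x_2,\dots,x_d)-x_1$ small and positive. Then $x+2ue_1$ and $x+(2u/\kappa)e_2$ are safe, so $s(x)\le4u^2/\kappa$. Thus $R(r)$ contains a layer of thickness $\sqrt{\kappa r}/2$ over a fixed base. ∎

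Let $X_1,X_2,\dots$ be independent uniform *draws* in $\mathbb U$, and keep each one only if it is currently non-dominated. The kept points have the law of the trials $(v_k)$. Let $N(t)$ be the number kept among the first $t$ draws, and put $A(t)=a_{N(t)}$ and $B(t)=b_{N(t)}$. Denote the means of $N,A,B$ by $\nu,\alpha,\beta$. A discarded draw would dominate nothing new, so
$$\alpha(t)=\int_{F\cap\mathbb U_0}(1-s(x))^t\,dx.\tag{8}$$

**Lemma 3.** *For every $q\ge2$,*
$$\|A(t)-\alpha(t)\|_q+\|B(t)-\beta(t)\|_q=O(t^{-1/2-2\eta}),\qquad\|N(t)-\nu(t)\|_q=O(t^{1/2-2\eta}).$$

**Proof (Lemma 3).** Take $r=t^{\eta-1}$, so that $|R(r)|=O(t^{-9\eta})$. Let $Z$ be the volume of $R(r)$ still non-dominated after $t$ draws. Then $A(t)-Z$ lies in $[0,1]$ and has mean at most $e^{-t^\eta}$, so it is negligible in every $L^q$. In particular $\|A(t)\|_q=O(t^{-9\eta})$.

By Lemma 2(b), resampling one draw changes $Z$ by at most $\lambda=O(t^{2\eta-1})$. It changes nothing unless the old or the new draw lies in $R(r)$. The Doob martingale of $Z-EZ$ thus has increments bounded by $\lambda$, and its conditional variances add up to at most $2t\lambda^2|R(r)|=O(t^{-1-5\eta})$. Inequality (7) gives the estimate for $A$, and likewise for $B$.

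Put $\Lambda(t)=\sum_{0\le j<t}(A(j)+B(j))$. Then $N-\Lambda$ is a martingale with increments bounded by 1, and its conditional variances add up to at most $\Lambda$. Since $\|\Lambda(t)\|_q=O(t^{1-9\eta})$, inequality (7) gives $\|N(t)-\Lambda(t)\|_q=O(t^{1/2-2\eta})$. Summing the estimates for $A$ and $B$ gives the same bound for $\|\Lambda(t)-\nu(t)\|_q$. ∎

**Proof (Theorem 2).** By Lemma 2, for small $r$, any $m$ points leave non-dominated a volume at least $c\sqrt r-Cmr^{1-\eta}$ of $R(r)$. Apply this with $r=n^{-4}$ to the design after $n$ trials. Apply it also with $r=1/t$ to the initial design, and use (8). This gives
$$a_n,\,b_n\ge cn^{-2},\qquad\alpha(t),\,\beta(t)\ge ct^{-1/2},\tag{9}$$
first for large $n,t$, and then for all $n,t\ge1$ by monotonicity. Hence $\omega_n\le Cn^4$ surely, and $J_n<\infty$.

The increments $\alpha(j)+\beta(j)$ of $\nu$ are at most 1, and their sum diverges by (9). Let $t$ be the first integer with $\nu(t)\ge n$, so that $t\ge n$ and $|\nu(t)-n|\le1$. Put
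$$\tau=\lceil t^{1-\eta}\rceil,\qquad t_\pm=t\pm\tau,\qquad\bar\alpha=\alpha(t),\qquad\bar\beta=\beta(t).$$
Jensen's inequality in (8) gives $\alpha(t_-)\ge\alpha(t_+)\ge\alpha(t_-)^{t_+/t_-}$. By (9), and because $t^{-\eta}\log t\to0$, it follows that $\alpha(t_\pm)\sim\bar\alpha$. Likewise $\beta(t_\pm)\sim\bar\beta$. Therefore
$$\nu(t_\pm)-n\sim\pm\tau(\bar\alpha+\bar\beta),\qquad\tau\min(\bar\alpha,\bar\beta)\ge ct^{1/2-\eta}.$$

By Lemma 3, each of the six ratios
$$\frac{A(t_\pm)}{\alpha(t_\pm)},\qquad\frac{B(t_\pm)}{\beta(t_\pm)},\qquad\frac{N(t_\pm)-n}{\nu(t_\pm)-n}$$
is within $O(t^{-\eta})$ of 1 in $L^q$. Take $q=10/\eta$. By Markov's inequality, all six are within $t^{-\eta/2}$ of 1 on an event $E_n$ of probability $1-O(n^{-5})$.

On $E_n$, for large $n$, one has $N(t_-)<n<N(t_+)$. By monotonicity, uniformly on $E_n$,
$$n-N(t_-)\sim\tau(\bar\alpha+\bar\beta),\qquad a_k\sim\bar\alpha,\quad b_k\sim\bar\beta\quad\text{for }N(t_-)\le k<n.\tag{10}$$
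So $\bar\alpha\bar\beta\omega_n$ tends to 1 uniformly on $E_n$. It is $O(n^4)$ elsewhere, and hence tends to 1 in $L^1$. Thus $E|\omega_n-E\omega_n|=o(E\omega_n)$. Summing, and using $J_n\to\infty$, gives $E|\hat J_n-J_n|=o(J_n)$.

Finally, retain in $\hat J_n$ only the terms covered by (10). On $E_n$,
$$\hat J_n\mu_n^2\ge(1+o(1))\,\tau\,\frac{\bar\alpha+\bar\beta}{\bar\alpha\bar\beta}\,\min(\bar\alpha,\bar\beta)^2\ge(1+o(1))\,\tau\min(\bar\alpha,\bar\beta)\to\infty.$$
This proves (5), and Lemma 1 gives (3). ∎

## D Proof of Proposition 1

The idea is to choose $n$ so that almost all the information comes from a small final fraction of the trials. We keep the independent draws of Appendix C. Fix $\theta\in(0,1)$, let $\varepsilon\to0$, and put
$$L=\log(1/\varepsilon),\quad m=\theta L^2,\quad n=\lceil L^2+61m\rceil,\quad t_0=\lfloor1/(\varepsilon L)\rfloor,\quad t_1=\lceil m^2/\varepsilon\rceil.$$
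The failure surface is a diagonal of the strip $\Sigma=[\frac13-\varepsilon,\frac13]\times[0,1]$, so (i) holds. A point outside $\Sigma$ dominates nothing in $\Sigma$.

Let $K(t)$ count the draws up to time $t$ that fall outside $\Sigma$ and are dominated neither by the initial design nor by an earlier draw outside $\Sigma$. These are the Pareto records of the two rectangles flanking $\Sigma$ (with the order reversed on the safe side), except those in the two initially dominated squares. The exceptions have bounded mean number, since each square is entirely dominated by a single draw outside $\Sigma$ with probability bounded below. By Appendix A, $K(t_0)/L^2$ and $K(t_1)/L^2$ tend to 1 in probability.

*The information.* Suppose that $i$ of the first $k-1$ trials lie in $\Sigma$. Their abscissas cut the diagonal into $i+1$ pieces, of relative lengths $l_0,\dots,l_i$. The right triangles having these pieces as hypotenuses and legs parallel to the axes have non-dominated interiors. On each side of the diagonal, their total area is $\frac\varepsilon2\sum_jl_j^2\ge\varepsilon/(2(i+1))$. Hence $\omega_k\le4(i+1)^2/\varepsilon^2$.

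With probability tending to 1, the first $t_0$ draws miss $\Sigma$ and $K(t_0)\ge L^2-m$. Then $i=0$ except for at most $63m$ indices $k\le n$, and for these $i+1\le63m$. In all cases $i+1\le n$. For small $\varepsilon$, therefore,
$$J_n\le4\varepsilon^{-2}\big(n+(63m)^3+o(n^3)\big)\le4\varepsilon^{-2}(64m)^3.$$

*The median.* A point of $\Sigma$ at vertical distance $u$ from the diagonal is dominated by any draw in a triangle of area $\varepsilon u^2/2$. After $j\ge1$ draws, the mean non-dominated area of $\Sigma$ is thus at most
$$2\varepsilon\int_0^\infty e^{-j\varepsilon u^2/2}\,du=\sqrt{2\pi\varepsilon/j}.$$
Summing over $j$, the mean number of draws kept in $\Sigma$ up to time $t_1$ is at most $6m$. Outside $\Sigma$, the mean non-dominated area at time $t_1$ is at most
$$2\int_{[0,1]^2}e^{-t_1uv}\,du\,dv=O(t_1^{-1}\log t_1)=o(\varepsilon/m).$$
Hence $\alpha(t_1)+\beta(t_1)\le3\varepsilon/m$ for small $\varepsilon$. By Markov's inequality, with probability at least $0.8-o(1)$,
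$$N(t_1)\le K(t_1)+60m\le n-1\qquad\text{and}\qquad A(t_1)+B(t_1)\le30\varepsilon/m.$$
Since $p_{n-1}^-\ge1/16$, this gives $\rho_{n-1}^{\rm med}\le480\,\varepsilon/m$.

Combining the two bounds with $n\ge L^2$, for small $\varepsilon$,
$$J_n(\rho_{n-1}^{\rm med})^2/n\le4\cdot64^3\cdot480^2\,\theta.$$
As $\theta$ is arbitrary, the infimum is zero. ∎
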